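# Greedy Opinion Minimization in Social Networks: A Minimum Principle Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Friedkin-Johnsen dynamics on a connected undirected network with $n$ nodes, $m$ edges, edge weights in $(0,1]$, and internal opinions in $[0,1]$. The opinion minimization (OMin) problem asks for $k$ nodes whose expressed opinions, once fixed at 0, make the sum of the equilibrium opinions smallest. Liu, Xue, Yao, and Zhang proposed a decomposition-based decremental estimation algorithm (DDEA) for it. Their main theorem states that, for $\epsilon\in(0,1/2]$, DDEA lowers this sum by at least $(1-1/e)(\mathrm{OPT}-2k\epsilon)$ in $\widetilde O(kmn)$ expected time, where OPT is the largest possible decrease. We give a short and complete proof for the same algorithm and parameters. A single comparison of equilibria yields both the formula that DDEA evaluates and the inequality that justifies its greedy choice. The only external result needed is the guarantee of the linear solver that DDEA calls. The proof also reduces $2k\epsilon$ to $2k\epsilon/3$.

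## 1 Introduction

A few people who hold firmly to a view can shift the opinions of a whole social network. Choosing $k$ such opinion leaders (OLs) is the opinion maximization (OM) problem, posed by [Gionis *et al.*, 2013] for the Friedkin-Johnsen (FJ) model [Friedkin and Johnsen, 1990]. They showed that OM is NP-hard and that greedy selection achieves the ratio $1-1/e$.

Recently, [Liu *et al.*, 2026] recast OM as the OMin problem, in which OLs hold opinion 0. Their algorithm DDEA is a greedy method that scores each candidate using two approximate linear solves. Their main result (Theorem 6 of that paper, with the accompanying time bound) is the guarantee quoted in the abstract.

Their argument has two separate strands. The first proves that the objective is monotone and then that it is supermodular, using identities between inverse matrices. The second symmetrizes an asymmetric linear system and derives the score, using four applications of the Sherman-Morrison formula and an induction. An error estimate and a greedy analysis join the two strands. The induction and these last two steps are indicated there but not written out.

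We replace both strands by one observation. Making node $i$ an OL subtracts from the equilibrium a nonnegative vector that exactly cancels the opinion of $i$. Subtracting several such vectors at once pushes each of the corresponding opinions to zero or below. By the minimum principle, the result then lies below the equilibrium for those OLs at *every* node. For one node the comparison is an equality, and it gives the score of DDEA. For an optimal set it gives the inequality needed in the greedy analysis.

Our contributions are as follows, all in the setting of Section 3.

- We prove one comparison theorem (Theorem 1) that replaces both strands. It needs no matrix update formula, random walk, or induction.
- We bound the error of the score by the Cauchy-Schwarz inequality and one scalar identity (Theorem 2).
- We deduce the full guarantee for DDEA, with a three times smaller additive term (Theorem 3).

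## 2 Related Work

**Leader selection in networks.** The closest work is [Liu *et al.*, 2026], to which OMin, DDEA, and the statement of the guarantee are due. We know of no other analysis of DDEA. Diminishing returns for OM were proved by [Gionis *et al.*, 2013] with absorbing random walks. Random walks also underlie the proofs for related objectives in [Clark *et al.*, 2014; Yi *et al.*, 2019; Boyd *et al.*, 2024]. The first of these uses the maximum principle to identify voltages with hitting probabilities. An algebraic approach appears in [Li *et al.*, 2019], where the entries of an inverse grounded Laplacian are shown to be supermodular by integrating along a path of matrices. That paper also derives a one-node update by block inversion. The equality case of our Theorem 1 is a form of this standard update.

**Potential theory and greedy analysis.** Our tools are classical. For the discrete minimum principle, see [Doyle and Snell, 1984]. Our comparison is modeled on the usual proof that reductions of superharmonic functions are subadditive [Doob, 1984]. The final recurrence is that of [Nemhauser *et al.*, 1978], and its tolerance of inexact evaluations is well known [Krause and Guestrin, 2005; Goundan and Schulz, 2007]. What we add is a shorter route from these tools to the guarantee for DDEA.

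## 3 Preliminaries

**Social networks.** Throughout, $\mathcal G=(V,E)$ is a connected undirected graph with $V=\{1,\dots,n\}$ and $m$ edges. Its adjacency matrix $\boldsymbol A=(a_{ij})$ is symmetric, with zero diagonal and entries in $[0,1]$. Let $\boldsymbol e_i$ be the $i$-th unit vector, $\boldsymbol a_i=\boldsymbol A\boldsymbol e_i$, $d_i=\sum_j a_{ij}$, and $\boldsymbol D=\mathrm{diag}(d_1,\dots,d_n)$. Put $\boldsymbol M=\boldsymbol I+\boldsymbol D-\boldsymbol A$, so that

$$(\boldsymbol M\boldsymbol u)_j=(1+d_j)u_j-\boldsymbol a_j^\top\boldsymbol u=u_j+\sum_l a_{jl}(u_j-u_l).\tag{1}$$

Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. A symmetric matrix is *SDD* if each diagonal entry is at least the sum of the absolute values of the other entries in its row. Such matrices are positive semidefinite. In particular, $\boldsymbol M$ is positive definite.

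**Opinion minimization.** For $L\subseteq V$ and $\boldsymbol b\in\mathbb R^n$, let $\boldsymbol K_L\boldsymbol b$ denote the vector $\boldsymbol u$ with

$$u_j=0\quad(j\in L),\qquad(\boldsymbol M\boldsymbol u)_j=b_j\quad(j\notin L).\tag{2}$$

It exists and is unique because principal submatrices of $\boldsymbol M$ are invertible. Let $\boldsymbol s\in[0,1]^n$ be the vector of internal opinions. By (1), $\boldsymbol z=\boldsymbol K_L\boldsymbol s$ is the FJ equilibrium with OL set $L$: each OL expresses 0, and every other node expresses $z_j=(s_j+\boldsymbol a_j^\top\boldsymbol z)/(1+d_j)$.

**Problem 1** (OMin [Liu *et al.*, 2026]). *For an integer $1\le k\le n$, find $L\subseteq V$ with $|L|=k$ that minimizes $\mathcal H(L)=\boldsymbol 1^\top\boldsymbol K_L\boldsymbol s$.*

The marginal decrease of a node $i\notin L$ is $\Delta_i(L)=\mathcal H(L)-\mathcal H(L\cup\{i\})$.

## 4 Comparison of Equilibria

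**Lemma 1** (Minimum Principle). *Let $U\subseteq V$. If $u_j\ge0$ for $j\in U$ and $(\boldsymbol M\boldsymbol u)_j\ge0$ for $j\notin U$, then $\boldsymbol u\ge\boldsymbol 0$. In particular, $\boldsymbol K_L\boldsymbol b\ge\boldsymbol 0$ whenever $\boldsymbol b\ge\boldsymbol 0$.*

*Proof.* If a smallest entry $u_j$ were negative, then $j\notin U$, and (1) would give $(\boldsymbol M\boldsymbol u)_j\le u_j<0$. □

**Theorem 1** (Comparison of Equilibria). *Let $L\subseteq V$ and $\boldsymbol z=\boldsymbol K_L\boldsymbol s$. For $i\notin L$, define*

$$\boldsymbol p^i=\boldsymbol K_L\boldsymbol e_i,\qquad\boldsymbol g^i=\frac{s_i+\boldsymbol a_i^\top\boldsymbol z}{1+\boldsymbol a_i^\top\boldsymbol p^i}\,\boldsymbol p^i.$$

*Then $\boldsymbol g^i\ge\boldsymbol 0$, and every $W\subseteq V$ satisfies*

$$\boldsymbol z-\boldsymbol K_W\boldsymbol s\le\sum_{i\in W\setminus L}\boldsymbol g^i,\tag{3}$$

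*with equality when $W=L\cup\{i\}$ for some $i\notin L$.*

*Proof.* By Lemma 1, the vectors $\boldsymbol z$, $\boldsymbol p^i$, and $\boldsymbol K_W\boldsymbol s$ are nonnegative. Hence $\boldsymbol g^i$ is well defined and nonnegative. By (1) and (2), its numerator is $(1+d_i)z_i$ and its denominator is $(1+d_i)p^i_i$, so $g^i_i=z_i$. Now consider

$$\boldsymbol u=\boldsymbol K_W\boldsymbol s-\boldsymbol z+\sum_{i\in W\setminus L}\boldsymbol g^i.$$

- For $j\in L$, we have $z_j=0$, so $u_j\ge0$.
- For $j\in W\setminus L$, we have $u_j\ge-z_j+g^j_j=0$.
- For $j\notin L\cup W$, (2) gives $(\boldsymbol M\boldsymbol u)_j=s_j-s_j+0=0$.

Lemma 1 with $U=L\cup W$ gives $\boldsymbol u\ge\boldsymbol 0$, which is (3). If $W=L\cup\{i\}$, then $\boldsymbol u$ vanishes on $W$. Lemma 1 then applies to $-\boldsymbol u$ as well, so $\boldsymbol u=\boldsymbol 0$. □

Summing the entries, first in the equality case and then in (3), gives the two facts we need:

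$$\Delta_i(L)=\frac{(\boldsymbol 1^\top\boldsymbol p^i)(s_i+\boldsymbol a_i^\top\boldsymbol z)}{1+\boldsymbol a_i^\top\boldsymbol p^i}\ge0,\tag{4}$$

$$\mathcal H(L)-\mathcal H(W)\le\sum_{i\in W\setminus L}\Delta_i(L).\tag{5}$$

## 5 Bounded Estimation of the Marginal Decrease

DDEA evaluates (4) with approximations of $\boldsymbol p^i$ and $\boldsymbol z$ supplied by the following subroutine. Running times count arithmetic operations, and $\widetilde O(\cdot)$ hides factors polylogarithmic in $n$ and in the inverse accuracy.

**Lemma 2** (SDD Solver [Spielman and Teng, 2014]). *Let $\boldsymbol B$ be a nonsingular $n\times n$ SDD matrix with $N$ nonzero entries, let $\boldsymbol b\in\mathbb R^n$, and let $\delta>0$. A randomized algorithm returns, in $\widetilde O(N)$ expected time, a vector $\mathrm{Solve}(\boldsymbol B,\boldsymbol b,\delta)$ with*

$$\|\mathrm{Solve}(\boldsymbol B,\boldsymbol b,\delta)-\boldsymbol B^{-1}\boldsymbol b\|_{\boldsymbol B}\le\delta\|\boldsymbol B^{-1}\boldsymbol b\|_{\boldsymbol B},$$

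*where $\|\boldsymbol v\|_{\boldsymbol B}=\sqrt{\boldsymbol v^\top\boldsymbol B\boldsymbol v}$.*

When its current OL set is $L$, DDEA holds the matrix and vector

$$\boldsymbol B_L=\boldsymbol M+\sum_{j\in L}(\boldsymbol e_j\boldsymbol a_j^\top+\boldsymbol a_j\boldsymbol e_j^\top),\qquad\boldsymbol s_L=\boldsymbol s-\sum_{j\in L}s_j\boldsymbol e_j.\tag{6}$$

These are written $\boldsymbol T_t^{-1}$ and $\boldsymbol s_t$ in [Liu *et al.*, 2026], and the norm comparison in the next proof is the one used for their Theorem 4. Note that $\boldsymbol K_L\boldsymbol s_L=\boldsymbol K_L\boldsymbol s$ by (2).

**Lemma 3** (Error of One Solve). *The matrix $\boldsymbol B_L$ is SDD and nonsingular, with at most $n+2m$ nonzero entries. If $\boldsymbol b$ vanishes on $L$, then*

$$\|\boldsymbol K_L\boldsymbol b\|\le\|\boldsymbol b\|,\qquad\|\mathrm{Solve}(\boldsymbol B_L,\boldsymbol b,\delta)-\boldsymbol K_L\boldsymbol b\|\le\delta\|\boldsymbol b\|.$$

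*Proof.* The diagonal entries of $\boldsymbol B_L$ are $1+d_j$. Its off-diagonal entry $(j,l)$ is $-a_{jl}$, $0$, or $a_{jl}$ according as zero, one, or two of $j,l$ lie in $L$. So $\boldsymbol B_L-\boldsymbol I$ is SDD, all eigenvalues of $\boldsymbol B_L$ are at least 1, and the first claim follows.

Moreover, $\boldsymbol B_L$ is block diagonal with respect to $L$ and $V\setminus L$, and it agrees with $\boldsymbol M$ on the second block. Thus $\boldsymbol K_L\boldsymbol b=\boldsymbol B_L^{-1}\boldsymbol b$, which has norm at most $\|\boldsymbol b\|$. By Lemma 2, the error $\boldsymbol h$ of the solver satisfies $\|\boldsymbol h\|\le\|\boldsymbol h\|_{\boldsymbol B_L}\le\delta(\boldsymbol b^\top\boldsymbol B_L^{-1}\boldsymbol b)^{1/2}\le\delta\|\boldsymbol b\|$. □

For a candidate $i\notin L$, DDEA computes $\tilde{\boldsymbol p}=\mathrm{Solve}(\boldsymbol B_L,\boldsymbol e_i,\delta)$ and $\tilde{\boldsymbol z}=\mathrm{Solve}(\boldsymbol B_L,\boldsymbol s_L,\delta)$, and assigns the score

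$$\tilde\Delta_i(L)=\frac{(\boldsymbol 1^\top\tilde{\boldsymbol p})(s_i+\boldsymbol a_i^\top\tilde{\boldsymbol z})}{1+\boldsymbol a_i^\top\tilde{\boldsymbol p}}.\tag{7}$$

In [Liu *et al.*, 2026] the score appears as $s_i\tilde c_1(1-\tilde c_3\tilde c_4)+\tilde c_1\tilde c_2\tilde c_4$, with $\tilde c_1=\boldsymbol 1^\top\tilde{\boldsymbol p}$, $\tilde c_2=\boldsymbol a_i^\top\tilde{\boldsymbol z}$, $\tilde c_3=\boldsymbol a_i^\top\tilde{\boldsymbol p}$, and $\tilde c_4=(1+\tilde c_3)^{-1}$. This is the same number, since $1-\tilde c_3\tilde c_4=\tilde c_4$.

**Theorem 2** (Error of the Score). *Let $L\subseteq V$, $i\notin L$, $\epsilon\in(0,1/2]$, and $0<\delta\le\epsilon/(36n^2)$. Then (7) is well defined and $|\tilde\Delta_i(L)-\Delta_i(L)|\le\epsilon/3$.*

*Proof.* Write (4) as $\Delta=xy/w$, where $x=\boldsymbol 1^\top\boldsymbol p^i$, $y=s_i+\boldsymbol a_i^\top\boldsymbol z$, and $w=1+\boldsymbol a_i^\top\boldsymbol p^i\ge1$. Write (7) in the same way as $\tilde\Delta=\tilde x\tilde y/\tilde w$. The vectors $\boldsymbol 1$, $\boldsymbol a_i$, and $\boldsymbol s_L$ have norm at most $\sqrt n$, so Lemma 3 and the Cauchy-Schwarz inequality give

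$$|x|\le\sqrt n,\qquad|y|\le2n,\qquad|\tilde x-x|,\ |\tilde w-w|\le\sqrt n\,\delta,\qquad|\tilde y-y|\le n\delta.$$

Since $\sqrt n\,\delta\le1/2$, we get $\tilde w\ge1/2$ and $|\tilde x|\le2\sqrt n$. Also $|\Delta|\le2n^{3/2}$. The identity

$$\tilde w(\tilde\Delta-\Delta)=\tilde x(\tilde y-y)+y(\tilde x-x)-\Delta(\tilde w-w)$$

now yields $|\tilde\Delta-\Delta|\le2(2n^{3/2}+2n^{3/2}+2n^2)\delta\le12n^2\delta\le\epsilon/3$. □

## 6 Performance Guarantee of DDEA

Algorithm 1 restates Algorithms 3 and 4 of [Liu *et al.*, 2026] in our notation.

> **Algorithm 1** DDEA [Liu *et al.*, 2026]
>
> **Input:** $\mathcal G$, $\boldsymbol s$, $k$, $\epsilon$. **Output:** an OL set $L^k$.
>
> 1. Set $L^0=\emptyset$ and $\delta=\epsilon/(36n^2)$.
> 2. For $t=0,\dots,k-1$:
>    - compute the score $\tilde\Delta_i(L^t)$ of every $i\notin L^t$ by (7);
>    - add a node of largest score to $L^t$ to form $L^{t+1}$;
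>    - update the matrix and vector in (6).
> 3. Return $L^k$.

**Theorem 3** (Guarantee of DDEA). *Let $\mathcal G$ be connected and undirected with edge weights in $(0,1]$. Let $\boldsymbol s\in[0,1]^n$, $1\le k\le n$, and $\epsilon\in(0,1/2]$, and let $L^o$ be optimal for OMin. Then DDEA runs in $\widetilde O(kmn)$ expected time, and*

$$\mathcal H(\emptyset)-\mathcal H(L^k)\ge\Big(1-\frac1e\Big)\Big(\mathcal H(\emptyset)-\mathcal H(L^o)-\frac{2k\epsilon}{3}\Big).\tag{8}$$

*In particular, (8) holds with $2k\epsilon$ in place of $2k\epsilon/3$, which is Theorem 6 of [Liu et al., 2026].*

*Proof.* Put $r_t=\mathcal H(L^t)-\mathcal H(L^o)-2k\epsilon/3$. The node chosen in round $t$ has marginal decrease $r_t-r_{t+1}\ge0$. By Theorem 2, this is within $2\epsilon/3$ of the largest marginal decrease. Hence (5) with $W=L^o$, together with the nonnegativity in (4), gives

$$r_t+\frac{2k\epsilon}3\le k\max_{i\notin L^t}\Delta_i(L^t)\le k(r_t-r_{t+1})+\frac{2k\epsilon}3.$$

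Thus $r_{t+1}\le(1-1/k)r_t$, and so $r_k\le(1-1/k)^kr_0$. Inequality (8) reads $r_0-r_k\ge(1-1/e)r_0$. If $r_0\ge0$, it follows from $(1-1/k)^k\le1/e$. If $r_0<0$, it holds because its left side is nonnegative.

DDEA computes at most $kn$ scores, each with two solver calls and $O(n)$ further operations. Each update of (6) costs $O(n)$. Since $\mathcal G$ is connected, $n\le m+1$, so Lemmas 2 and 3 bound the total expected time by $\widetilde O(kmn)$. □

## 7 Comparison with Earlier Proofs

**Steps removed.** Table 1 matches the original argument with ours.

| Task | [Liu *et al.*, 2026] | This paper |
|---|---|---|
| Inequality (5) | Monotonicity, then supermodularity (Theorems 1 and 2), then the standard telescoping step | Theorem 1 |
| Formula (4) | Two Sherman-Morrison updates and an auxiliary matrix (equations 27–30) | Equality case of Theorem 1 |
| Applicability of the solver | Two more updates and an induction (Lemmas 2 and 3, Theorem 3) | $\boldsymbol B_L$ is block diagonal |
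| Error of the score | A polynomial in four estimates (Theorem 5, proof indicated) | One scalar identity |
| Greedy recurrence | Standard (Theorem 6, proof indicated) | Standard, written out |

Table 1: The two proofs. Numbers in the middle column refer to the original paper.

The random-walk and matrix-path arguments cited in Section 2 offer other routes to the first row. They require a probabilistic representation or matrix calculus, and they leave (5) to be deduced from diminishing returns. Theorem 1 obtains the first two rows together, directly from the equilibrium equations.

**Other results recovered.** The remaining guarantees of [Liu *et al.*, 2026] also follow at once. Monotonicity of $\mathcal H$ is the sign in (4). For distinct $i,j\notin L$, taking $W=L\cup\{i,j\}$ in (5) gives $\Delta_i(L\cup\{j\})\le\Delta_i(L)$, and iterating this gives supermodularity. Finally, Lemma 3 and the Cauchy-Schwarz inequality give

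$$|\boldsymbol 1^\top\mathrm{Solve}(\boldsymbol B_L,\boldsymbol s_L,\delta)-\mathcal H(L)|\le n\delta.$$

For $\delta\le\epsilon/n$, this is the error bound of their bounded estimation scheme.

## 8 Conclusion

We have reproved the approximation and running time guarantees of DDEA under their original assumptions, with the additive term $2k\epsilon/3$. The score of the algorithm and the inequality behind its greedy choice both come from the minimum principle applied to one vector. The rest of the proof consists of a norm estimate and the classical greedy recurrence.
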